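\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{notation}{Notation}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{A sharp square law for rigid body aggregation in
compressible linear elasticity on quasi-uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much the piecewise rigid coarse spaces of aggregation
based multigrid can lose against the optimal, spectral coarse space. We consider
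compressible linear elasticity with lowest order elements on quasi-uniform meshes
in two and three dimensions. The domain and the elementwise shear modulus are
arbitrary. If some coarse space of dimension $m$ has two-grid constant $K$, then
$O(m+n_H)$ rigid agglomerates achieve $O(K^2\log^2(2+K))$. Here $n_H$ counts the
hinges, the vertices where stiff material is attached only through a corner or an
edge. One nested hierarchy works for all $m$, and the constants are independent of
the domain and of the coefficient jumps. The logarithm disappears when slow modes
are counted by a heat trace. The square is necessary, even without hinges, for all
prolongations with a bounded number of entries per row and a number of columns
bounded in terms of $m$. The upper bound is an existence result, and its
agglomerates may be disconnected.
\end{abstract}

\section{Introduction}

Algebraic multigrid (AMG) methods complement a simple smoother by a coarse space
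that captures the slowly converging error, see \cite{XZ} for a survey. For linear
elasticity, the standard construction restricts the rigid body modes to
agglomerates of vertices \cite{VMB,VBT}. Its quality is measured by a weak
approximation constant $K(P)$, which governs two-grid convergence \cite{FVZ} and is
the main input of the multilevel theory in \cite{VBM}. Building on \cite{NN,KK},
Kogler and Sch\"oberl \cite{KS} bound this constant by local eigenvalue problems
formed from edge matrices with rotational degrees of freedom. Their algorithm only
accepts agglomerates that pass this test. This guarantees convergence, but it says
nothing about the size of the coarse space, and they report that coarsening stalls
when the test is too restrictive.

This raises the question of whether a small and accurate piecewise rigid coarse
space exists at all. The benchmark is the best coarse space of dimension $m$. It is
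spanned by eigenvectors of the smoother \cite{XZ,BCKFH}, and we call its constant
$K_m$. The usual estimates for aggregation apply Korn's inequality on each
agglomerate. They do not compare $K(P)$ with $K_m$, and they deteriorate for bodies
with thin parts, slits or large coefficient jumps. Such a body can behave like a
linkage, in which a single slow mode moves many parts in different ways.

In this paper we answer the question for compressible elasticity with lowest order
elements on quasi-uniform meshes. Theorem \ref{thm:upper} gives one nested sequence
of aggregations which contains, for every $m$, a member with
\[
 O(m+n_H)\ \text{agglomerates}\qquad\text{and}\qquad
 K(P)\le C\,K_m^2\log^2(2+K_m).
\]
The number $n_H$ counts the hinge vertices of Definition \ref{def:hinge}. Nothing
is assumed about the shape or topology of the domain, its Korn constant, or the
jumps of the shear modulus. A second form of the estimate counts slow modes by a
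heat trace and has no logarithm.

Theorem \ref{thm:lower} shows that the square is sharp, and that other choices of
the entries of $P$ cannot avoid it. For any $s$ and $q$ there is a family of problems without
hinges on which every prolongation with at most $q$ columns and $s$ entries per row
has $K(P)\ge c\,h^{-4}$, although $K_{2s+2}\le Ch^{-2}$. The shear modulus in these
problems is variable. In two dimensions it can be taken constant at the price of a
logarithm. Thus plain rigid body aggregation has the best worst-case exponent among
all prolongations with capped rows.

Spectral AMGe and related methods \cite{Ch,GenEO,KSA} obtain robustness from local
eigenvectors, whereas we keep the coarse functions rigid. There is also a relation
to higher order Cheeger inequalities for graphs \cite{LOT,OT}, and especially to
\cite{KLLOT}, where one function at a time is approximated by a step function with
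an error controlled by a higher eigenvalue. For matrix-weighted graphs, one half of
a Cheeger inequality is proved in \cite{Ha}, and \cite{KPSZ} notes that it is
unclear whether such an inequality holds for trusses. Remark \ref{rem:truss} gives
a two-sided inequality of this shape for well-shaped, stiffly connected trusses,
with an approximation constant in place of a cut ratio.

\paragraph{Outline}
Sections \ref{sec:pre} and \ref{sec:amg} fix the problem and the quantities to be
compared. Section \ref{sec:en} introduces an edge energy and a scalar energy on the
graph of elements. The hierarchy is constructed in section \ref{sec:crs}, and the
lower bound is proved in section \ref{sec:low}.

\section{Preliminaries}\label{sec:pre}

Let $d\in\{2,3\}$ and let $\T$ be a conforming simplicial triangulation of a bounded
open set $\Omega\subset\R^d$. Every element has diameter at most $h$ and contains a
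ball of radius $\varrho h$. The Dirichlet boundary $\Gamma_D$ is a possibly empty
union of closed boundary facets. Vertices outside $\Gamma_D$ are called free.

\begin{problem}\label{prob}
Let $A$ be the matrix, in the nodal basis, of
\[
 a(u,u')=\int_\Omega \mu\,\varepsilon(u):\varepsilon(u')
 +\lambda\,\operatorname{div}u\,\operatorname{div}u'\,dx
\]
on the continuous, piecewise linear vector fields that vanish on $\Gamma_D$. The
coefficients are constant on each element, with $\mu_T>0$ and
$0\le\lambda_T\le\Lambda\mu_T$. Solve $Au=b$.
\end{problem}

We identify functions with their coefficient vectors. The matrix $A$ may be
singular. Its block diagonal, with one $d\times d$ block $D_{vv}$ per free vertex,
is called $D$. For a vertex $v$, let $\T_v$ be the set of elements containing $v$,
and fix an element $T_v\in\T_v$ on which $\mu$ is largest.

\begin{definition}[hinge]\label{def:hinge}
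Fix $\gamma\in(0,1]$. An admissible path from $T\in\T_v$ is a sequence of elements
of $\T_v$ that starts at $T$, in which consecutive elements share a facet, and
along which $\mu\ge\gamma\mu_T$. A free vertex $v$ is regular if every $T\in\T_v$
has an admissible path to $T_v$. A vertex $v\in\Gamma_D$ is regular if every
$T\in\T_v$ has an admissible path to an element with a facet in $\Gamma_D$. All
other vertices are hinges, and $n_H$ is their number.
\end{definition}

Regularity is a vertexwise form of quasi-monotonicity \cite{DSW}. The chain of
eleven stiff boxes in the last experiment of \cite{KS} has ten hinges for
$\gamma=1$, whatever the mesh size and the contrast.

\begin{notation}
We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on
$d,\varrho,\Lambda,\gamma$, and $x\sim y$ if this holds in both directions.
Symmetric matrices are ordered as quadratic forms, and $|\cdot|$ is the Euclidean
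or Frobenius norm. A dilation multiplies $A$ and $D$ by the same factor, so we take
$h=1$ until the end of section \ref{sec:crs}.
\end{notation}

For a hat function $\varphi$ and $\xi\in\R^d$ we have
$|\varepsilon(\varphi\xi)|^2\ge\frac12|\xi|^2|\nabla\varphi|^2$, and every element
has $d+1$ vertices. Hence
\begin{equation}\label{eq:D}
 D_{vv}\sim\mu_{T_v}I,\qquad A\le(d+1)D.
\end{equation}

\section{Algebraic Multigrid Methods}\label{sec:amg}

For a prolongation matrix $P$, let $K(P)$ be the smallest constant such that
\[
 \inf_w\|u-Pw\|_D^2\le K(P)\,a(u,u)\qquad\text{for all }u.
\]
If the symmetrized smoother is equivalent to $D$, as it is for block Gauss--Seidel,
the two-grid condition number is equivalent to $\max\{1,K(P)\}$ \cite{FVZ,XZ}.

Let $0\le\sigma_1\le\sigma_2\le\dots$ be the eigenvalues of $D^{-1}A$, and set
\[
 K_m:=\frac1{\sigma_{m+1}},\qquad \Theta(t):=\sum_j e^{-t\sigma_j}.
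\]
By the min-max principle, $K_m$ is the minimum of $K(P)$ over all matrices with $m$
columns. Achieving $K(P)<t$ thus requires one column for each $\sigma_j\le1/t$. The
heat trace $\Theta(t)$ is a smoothed count of these eigenvalues.

A rigid motion is an affine vector field $r$ with skew-symmetric gradient
$\nabla r$. Rigid motions form a space of dimension $k=d(d+1)/2$.

\begin{definition}[tentative prolongation]
An aggregation consists of a set $\mathcal D$ of free vertices and a partition of
the other free vertices into agglomerates. Its tentative prolongation $P$ takes one
rigid motion per agglomerate, evaluates it at the vertices of that agglomerate, and
gives zero on $\mathcal D$. A sequence of aggregations is nested if the sets
$\mathcal D$ increase and every agglomerate is contained either in an agglomerate
or in the set $\mathcal D$ of the next aggregation.
\end{definition}

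This is the finest level prolongation for elasticity in \cite{KS}. It has $k$
columns per agglomerate and at most $d$ nonzero entries per row. The members of a
nested sequence are the products of the tentative prolongations of a multilevel
hierarchy.

\section{Discrete Energy}\label{sec:en}

We use an edge energy of the kind introduced in \cite{KS}, but we attach the rigid
motions to elements, as in broken Korn inequalities \cite{Br}. Let $x_T$ be the
barycenter of $T$. For a rigid motion $r$, a point $x$ and $t\ge1$, put
\[
 \|r\|_{x,t}^2:=|r(x)|^2+t|\nabla r|^2,\qquad \|r\|_{T,t}:=\|r\|_{x_T,t}.
\]
From $r(x)=r(y)+\nabla r\,(x-y)$ we get
\begin{equation}\label{eq:shift}
 \|r\|_{x,t}^2\le2\Big(1+\frac{|x-y|^2}{t}\Big)\|r\|_{y,t}^2 .
\end{equation}

\begin{definition}[edge energy and scalar energy]
Let $w_{TT'}=\min\{\mu_T,\mu_{T'}\}$ if $T\neq T'$ share a facet, and let
$\kappa_T=\mu_T$ if $T$ has a facet in $\Gamma_D$. All other weights are zero. For
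rigid motions $(r_T)_{T\in\T}$ and for $f\in\R^{\T}$, set
\begin{align*}
 \hat E(r)&:=\sum_{T,T'}w_{TT'}\|r_T-r_{T'}\|_{T,1}^2+\sum_T\kappa_T\|r_T\|_{T,1}^2,\\
 E(f)&:=\frac12\sum_{T,T'}w_{TT'}(f_T-f_{T'})^2+\sum_T\kappa_Tf_T^2,
 \qquad\|f\|^2:=\sum_T\mu_Tf_T^2 .
\end{align*}
Let $L$ be the operator of $E$ with respect to $\|\cdot\|$, with eigenvalues
$\nu_1\le\nu_2\le\dots$.
\end{definition}

Note that $\sum_{T'}w_{TT'}\le(d+1)\mu_T$, and that $w_{TT'}>0$ implies
$|x_T-x_{T'}|\le2$. From now on, $r_T$ denotes the rigid part of a finite element
function $u$ on $T$,
\[
 r_T(x):=u(x_T)+\tfrac12\big(\nabla u-\nabla u^{\top}\big)\big|_T\,(x-x_T).
\]

\begin{lemma}\label{lem:edge}
For every $u$,
\[
 \hat E(r)+\sum_T\sum_{v\text{ vertex of }T}\mu_T|u(v)-r_T(v)|^2\lesssim a(u,u).
\]
\end{lemma}
\begin{proof}
Let $\varepsilon_T$ be the strain on $T$, so that
$\sum_T\mu_T|\varepsilon_T|^2\lesssim a(u,u)$. On $T$ we have
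$u-r_T=\varepsilon_T(x-x_T)$, which bounds the second term.

The values of a rigid motion $r$ on a facet $F$ of $T$ control its tangential
derivatives. By skew-symmetry they control all of $\nabla r$, so
$\|r\|_{T,1}\lesssim\max_F|r|$. On a facet shared by $T$ and $T'$, continuity of
$u$ gives $|r_T-r_{T'}|\le|\varepsilon_T|+|\varepsilon_{T'}|$. On a facet in
$\Gamma_D$ we have $|r_T|\le|\varepsilon_T|$. Squaring, multiplying by the weights
and summing bounds $\hat E(r)$.
\end{proof}

The next lemma is the only place where hinges enter.

\begin{lemma}\label{lem:spec}
There are constants $\zeta_0\in(0,1]$ and $C_0\ge1$, depending only on
$d,\varrho,\Lambda,\gamma$, and an integer $0\le j_0\lesssim n_H$, such that
$\nu_{j+j_0}\le\zeta_0$ implies that $\sigma_j$ exists and
$\sigma_j\le C_0\nu_{j+j_0}$.
\end{lemma}
\begin{proof}
Let $j_0$ be the number of elements that contain a hinge, and let $f$ vanish on
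them. Fix a unit vector $\xi$. Define $u(v)=f_{T_v}\xi$ at free vertices and
$u(v)=0$ on $\Gamma_D$.

Let $v$ be a vertex of $T$. If $v$ is a hinge, then $f_T\xi-u(v)=0$. Otherwise we
sum differences along an admissible path. Its length can be taken $\lesssim1$, and
its weights, including the final $\kappa$ if $v\in\Gamma_D$, are at least
$\gamma\mu_T$. So $\mu_T|f_T\xi-u(v)|^2$ is bounded by a constant times the terms
of $E(f)$ that belong to $\T_v$. Summing and using \eqref{eq:D}, we obtain
\[
 a(u,u)\le C_1E(f),\qquad \|f\|^2\le C_1\big(\|u\|_D^2+E(f)\big)
\]
with $1\le C_1\lesssim1$. Put $\zeta_0=1/(2C_1)$ and let
$\nu=\nu_{j+j_0}\le\zeta_0$. The span of the first $j+j_0$ eigenvectors of $L$
contains a $j$-dimensional space of such $f$. On this space
$\|f\|^2\le2C_1\|u\|_D^2$. Hence $f\mapsto u$ is injective and
$a(u,u)\le2C_1^2\nu\|u\|_D^2$. The min-max principle gives the claim with
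$C_0=2C_1^2$.
\end{proof}

\section{Coarsening}\label{sec:crs}

\begin{theorem}\label{thm:upper}
For every instance of Problem \ref{prob} there is a nested sequence of
aggregations, with tentative prolongations $P_1,P_2,\dots$, such that the following
holds.
\begin{enumerate}
\item[(i)] For every $t\ge1$, some $P_\ell$ has $\lesssim\Theta(t)+n_H$
agglomerates and $K(P_\ell)\lesssim t^2$.
\item[(ii)] For every $m\ge0$ with $\sigma_{m+1}>0$, some $P_\ell$ has
$\lesssim m+n_H$ agglomerates and $K(P_\ell)\lesssim K_m^2\log^2(2+K_m)$.
\end{enumerate}
\end{theorem}

The proof has three steps. We first select a few coarse vertices from local heat
kernels of $L$. We then distribute each element fractionally among them by a random
walk. Finally, we round these fractions, one level after the other.

\subsection{Two selection lemmas}

Both lemmas use the barrier method of \cite{BSS}. The first combines its extension
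to matrices of arbitrary rank \cite{CHS} with the trace-dependent barrier of
\cite{CNW}. The second is an elementary substitute for the theorem of \cite{MSS} in
its higher rank form, due to Cohen and to Br\"and\'en \cite{Bra}. We include proofs
of the exact statements that we need.

\begin{lemma}\label{lem:select}
Let $X_J\ge0$ and $Y_J\ge0$ be two finite families of matrices with the same index
set. Assume that $X=\sum X_J$ is positive definite of order $p\ge1$, and that
$0\ne Y=\sum Y_J\le I$. Let $\tau\ge\max\{p,\tr Y\}$. Then there are weights
$\alpha_J\ge0$, at most $7\tau$ of them nonzero, with
$\sum\alpha_JX_J\ge X$ and $\sum\alpha_JY_J\le15I$.
\end{lemma}
\begin{proof}
We may assume $X=I$. Start with $N=\tau I$ and $M=\tau I$, of the orders of $X$ and
$Y$. We maintain $N,M>0$, $\tr N^{-1}\le1$ and $\tr(YM^{-1})\le1$. In one step, put
$G=(N-\frac13I)^{-1}$, $H=(M+2Y)^{-1}$ and
\[
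 l_J=\frac{3\tr(G^2X_J)}{\tr G^2}-\tr(GX_J),\qquad
 b_J=\frac{\tr(HYHY_J)}{2\tr(HYHY)}+\tr(HY_J).
\]
Since $N\ge I$, we have $0<G\le\frac32N^{-1}$, and so
$\sum l_J\ge\frac32\ge\sum b_J$. Choose $J$ with $l_J>0$ and $l_J\ge b_J$, and set
$\alpha=1/l_J$. Then $\alpha\tr(HY_J)<1$. Replace $N$ by $G^{-1}+\alpha X_J$ and
$M$ by $H^{-1}-\alpha Y_J>0$.

For a matrix $x\ge0$ we have $(I+x)^{-1}\le I-x/(1+\tr x)$, and also
$(I-x)^{-1}\le I+x/(1-\tr x)$ if $\tr x<1$. Therefore the two new traces are at
most
\begin{align*}
 \tr G-\frac{\alpha\tr(G^2X_J)}{1+\alpha\tr(GX_J)}
 &=\tr G-\tfrac13\tr G^2\le\tr N^{-1},\\
 \tr(YH)+\frac{\alpha\tr(HYHY_J)}{1-\alpha\tr(HY_J)}
 &\le\tr(YH)+2\tr(HYHY)\le\tr(YM^{-1}),
\end{align*}
where $N$ and $M$ are the old matrices and we used $M^{-1}\ge H+2HYH$. After
$\lceil6\tau\rceil\le7\tau$ steps, positivity of $N$ and $M$ shows that the
accumulated sums of the $\alpha X_J$ and the $\alpha Y_J$ are at least $\tau I$ and
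at most $15\tau I$. Divide the weights by $\tau$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $X_i\ge0$ be finitely many random matrices of order $p$, each taking finitely
many values. Assume that their means $Z_i$ satisfy $\sum Z_i\le I$. Then for all
but at most $8p$ indices one can choose a value of $X_i$ such that the chosen
values sum to at most $30I$.
\end{lemma}
\begin{proof}
Let $p\ge1$. We fix one index at a time, and maintain
\[
 M=bI-\sum_{i\text{ fixed}}X_i-\sum_{i\text{ open}}Z_i>0,\qquad\tr M^{-1}\le p,
\]
starting with $b=2$. Suppose that $N>8p$ indices are open. Put
$\theta=\sqrt{2p/N}<\frac12$, $\delta=28\theta/N$ and $G=(M+\delta I)^{-1}$, so
that $\tr G+\delta\tr G^2\le p$.

The numbers $\tr(GZ_i)/p+\tr(G^2Z_i)/\tr G^2$ sum to at most $2$. Hence some open
$i$ has $\tr(GZ_i)\le\theta^2$ and $\tr(G^2Z_i)\le2\tr G^2/N$. By Markov's
inequality, $\tr(GX_i)\le\theta$ with probability at least $1-\theta$. So $X_i$ has
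a value $X$ with $\tr(GX)\le\theta$ and $\tr(G^2X)\le\tr(G^2Z_i)/(1-\theta)$. Fix
this value and increase $b$ by $\delta$.

The matrices $x=G^{1/2}XG^{1/2}$ and $z=G^{1/2}Z_iG^{1/2}$ lie between $0$ and
$\theta I$. Thus the new matrix $G^{-1/2}(I-x+z)G^{-1/2}$ is positive definite, and
\[
 (I-x+z)^{-1}\le I+(x-z)+2(x-z)^2\le I+(1+4\theta)x-(1-4\theta)z .
\]
The trace of its inverse is therefore at most
$\tr G+14\theta\tr(G^2Z_i)\le\tr G+\delta\tr G^2\le p$. The total increase of $b$
is at most $28\sqrt{2p}\sum_{N>8p}N^{-3/2}\le28$.
\end{proof}

\subsection{Coarse vertices}

Fix $t\ge1$ and put $R=c_1\sqrt t$. The constant $c_1\ge2$ depends only on $d$ and
is chosen in the next proof. To each point $x_Q\in R\mathbb Z^d$ belongs the window
\[
 Q=\{T:\ x_T\in x_Q+(-R,R)^d\}.
\]
A window has $\lesssim t^{d/2}$ elements, and an element lies in at most $2^d$
windows. Let $L_Q$ be the compression of $L$ to the functions supported in $Q$. We
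call $Q$ active if $L_Q$ has an eigenvalue $\le1/t$. Let $U_t$ be the span of the
eigenvectors of $D^{-1}A$ with $\sigma_j\le t^{-2}$, and set
\[
 n(t):=\dim U_t+\sum_{Q\text{ active}}\tr e^{-2tL_Q}.
\]
A nonnegative quadratic form on $U_t$ that is bounded by a multiple of $a$ vanishes
on $\ker A$. We regard it as a matrix on $U_t/\ker A$ with inner product $a$.

\begin{lemma}\label{lem:seeds}
There is a set $\J$ of $\lesssim n(t)$ coarse vertices with the following data.
Each $J\in\J$ has a position $x_J$, a rigid motion $r_J$ depending linearly on $u$,
and weights $g_{JT}\ge0$. These weights are not all zero, and they vanish unless
$|x_T-x_J|\le c_1\sqrt{dt}$. Moreover,
\begin{align}
 g_T:=\sum_Jg_{JT}&\le\mu_T&&\text{for all }T,\label{eq:g1}\\
 \sum_{J,T}g_{JT}\|r_T-r_J\|_{T,t}^2&\lesssim t^2a(u,u)
 &&\text{for all }u\in U_t,\label{eq:g2}\\
 \|f\|^2&\lesssim tE(f)+\sum_Tg_Tf_T^2&&\text{for all }f\in\R^{\T}.\label{eq:g3}
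\end{align}
\end{lemma}
\begin{proof}
\emph{Candidates.} Let $H^Q=e^{-tL_Q}$. Let $E_Q^N$ be the part of $E$ that comes
from edges with both ends in $Q$, and let $L_Q^N$ be its operator on $Q$. For large
$c$ we have $0\le cI-L_Q\le cI-L_Q^N$ entrywise. Hence the entries of $H^Q$ are
nonnegative and bounded by those of the stochastic matrix $e^{-tL_Q^N}$. This gives
\begin{equation}\label{eq:heat}
 \sum_{S,T\in Q}\mu_SH^Q_{ST}(f_S-f_T)^2
 \le2\big\langle f,(I-e^{-tL_Q^N})f\big\rangle\le2tE_Q^N(f).
\end{equation}
The candidates are the pairs $J=(Q,S)$ with $Q$ active and $S\in Q$. Set $x_J=x_Q$
and $r_J=r_S$. Let $\psi_{JT}=\mu_SH^Q_{ST}$ for $T\in Q$ and $\psi_{JT}=0$
otherwise, and put
\[
 V_J(u)=\sum_T\psi_{JT}\|r_T-r_J\|_{T,t}^2 .
\]
For $T\in Q$, \eqref{eq:shift} gives
$\|\cdot\|_{x_Q,t}^2\sim\|\cdot\|_{T,t}^2\le t\|\cdot\|_{T,1}^2$. Apply
\eqref{eq:heat} to the coordinates of the $r_T$ in a basis that is orthonormal for
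$\|\cdot\|_{x_Q,t}$, and sum over $Q$. This bounds $\sum_JV_J(u)$ by a constant
times $t^2\hat E(r)$. By Lemma \ref{lem:edge},
$\sum_JV_J(u)\le C_2t^2a(u,u)$ with $C_2\lesssim1$.

\emph{Selection.} If no window is active, take $\J=\emptyset$. Otherwise let $W$ be
the orthogonal sum of the spaces $(\R^Q,\|\cdot\|)$ over the active windows. Let
$W_0\subset W$ be spanned by the eigenvectors of the $L_Q$ with eigenvalue
$\le1/t$. For $J=(Q,S)$, consider the form $\mu_S(H^Qf^Q)_S^2$ on $W$, where $f^Q$
is the component in $\R^Q$. These forms sum to $\sum_Q\|H^Qf^Q\|^2$.

Let $X_J$ be the restriction of this form to $W_0$. Let $Y_J$ be the direct sum of
the form on $W$ and of $V_J/(C_2t^2)$ on $U_t$. Then $\sum X_J\ge e^{-2}I$,
$\sum Y_J\le I$, $\tr\sum Y_J\le n(t)$ and $\dim W_0\le e^2n(t)$. Lemma
\ref{lem:select} with $\tau=e^2n(t)$ gives weights $\alpha_J$. Define
\[
 \J=\{J:\alpha_J>0\},\qquad\Psi_T=\sum_J\alpha_J\psi_{JT},\qquad
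 g_{JT}=\frac{\alpha_J\psi_{JT}}{\max\{1,\Psi_T/\mu_T\}} .
\]
Then $g_T=\min\{\Psi_T,\mu_T\}$, and \eqref{eq:g1} and \eqref{eq:g2} hold. For
$J=(Q,S)\in\J$ we have $g_{JS}>0$.

\emph{Proof of \eqref{eq:g3}.} Let $f$ be supported in an active window $Q$, and
put $G(f)=\sum_S\alpha_{(Q,S)}\mu_S(H^Qf)_S^2$. By the selection,
$G(f)\le15\|f\|^2$. Since the row sums of $H^Q$ are at most one, also
$G(f)\le\sum_T\Psi_Tf_T^2$. Splitting $f$ according to whether $\Psi_T\le\mu_T$, we
get $G(f)\le30\sum_Tg_Tf_T^2$.

Now write $f=f_0+f_1$ with $f_0\in W_0$ and $f_1\perp W_0$. Then
$\|f_1\|^2\le tE(f)$ and
$e^{-2}\|f_0\|^2\le G(f_0)\le2G(f)+30\|f_1\|^2$. Hence
\begin{equation}\label{eq:loc}
 \|f\|^2\le C_3\Big(tE(f)+\sum_Tg_Tf_T^2\Big)
\end{equation}
with an absolute constant $C_3\ge1$, which does not depend on $c_1$. In an inactive
window, \eqref{eq:loc} holds by definition.

We pass to general $f$ by the usual localization argument \cite{CFKS}. Let
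$\chi_Q(x)=\prod_i\cos(\pi(x-x_Q)_i/(2R))$ on $x_Q+(-R,R)^d$ and $\chi_Q=0$
elsewhere. Then $\sum_Q\chi_Q^2=1$. Evaluating $\chi_Q$ at the barycenters, we have
\[
 \sum_QE(\chi_Qf)\le2E(f)+C_4R^{-2}\|f\|^2
\]
with $C_4$ depending only on $d$. Sum \eqref{eq:loc} over the functions $\chi_Qf$
and choose $c_1^2\ge2C_3C_4$. The last term is absorbed, and \eqref{eq:g3} follows.
\end{proof}

\subsection{Fractional agglomerates}

We add a symbol $0$ with $r_0=0$, which stands for the set $\mathcal D$, and write
$\J_0=\J\cup\{0\}$. The next proof derives a Hardy inequality from a positive
supersolution, following the classical idea of Allegretto and Piepenbrink
\cite{CFKS}. We apply it first to the rotations and then to the displacements. Each
application costs a factor $t$.

\begin{lemma}\label{lem:frac}
For each element $T$ there is a probability vector $(p_{TJ})_{J\in\J_0}$ such that
\begin{align}
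 \sum_T\sum_{J\in\J_0}\mu_Tp_{TJ}\|r_T-r_J\|_{T,t}^2&\lesssim t^2a(u,u)
 &&\text{for all }u\in U_t,\label{eq:p1}\\
 \sum_T\mu_Tp_{TJ}\big(t+|x_T-x_J|^2\big)&\lesssim t\sum_Tg_{JT}
 &&\text{for all }J\in\J.\label{eq:p2}
\end{align}
\end{lemma}
\begin{proof}
Form a network on $\T\cup\J_0$ with conductances $c_{TT'}=tw_{TT'}$,
$c_{T0}=t\kappa_T$ and $c_{TJ}=g_{JT}$. On functions that vanish on $\J_0$, its
energy is the right hand side of \eqref{eq:g3}. So for some $c_2\sim1$, this energy
minus $c_2\|f\|^2$ is positive definite. Its matrix has nonpositive off-diagonal
entries and thus an entrywise nonnegative inverse. Applying the inverse to a
positive vector gives $\phi>0$ on $\T$ such that, with $\phi=0$ on $\J_0$,
\begin{equation}\label{eq:super}
 \sum_yc_{Ty}(\phi_T-\phi_y)\ge c_2\mu_T\phi_T\qquad\text{for all }T .
\end{equation}
Put $F_{Ty}=c_{Ty}\max\{\phi_T-\phi_y,0\}$. The left hand side of \eqref{eq:super}
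equals $\sum_yF_{Ty}-\sum_{T'}F_{T'T}$. Consider the random walk that moves from
$T$ to $y$ with probability proportional to $F_{Ty}$. Since $\phi$ decreases in
every step, the walk ends in $\J_0$. Let $p_{yJ}$ be the probability that it ends
in $J$ when started at $y$. Then $p_{TJ}\sum_yF_{Ty}=\sum_yF_{Ty}p_{yJ}$.

Suppose that nonnegative numbers satisfy $\xi_{JJ}=0$ and
$\xi_{TJ}\le\xi_{yJ}+\eta_{TyJ}$ whenever $F_{Ty}p_{yJ}>0$. We claim that
\begin{equation}\label{eq:hardy}
 c_2\sum_{T,J}\mu_Tp_{TJ}\xi_{TJ}^2
 \le\sum_{T,y:\,F_{Ty}>0}c_{Ty}\sum_Jp_{yJ}\eta_{TyJ}^2 .
\end{equation}
Indeed, the Cauchy--Schwarz inequality gives
\[
 \frac{\xi_{TJ}^2}{\phi_T}\le\frac{\eta_{TyJ}^2}{\phi_T-\phi_y}
 +\frac{\xi_{yJ}^2}{\phi_y},
\]
where the last term is absent if $y=J$. Multiply by $F_{Ty}p_{yJ}$, sum over
$T,y,J$, and move the last terms to the left. There $p_{TJ}\xi_{TJ}^2/\phi_T$ has
the coefficient $\sum_yF_{Ty}-\sum_{T'}F_{T'T}$, so \eqref{eq:super} proves
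\eqref{eq:hardy}.

In each application below we take $\eta_{TJJ}=\xi_{TJ}$ on the edges that end in
$\J_0$. Let $u\in U_t$. First choose $\xi_{TJ}=|\nabla(r_T-r_J)|$ and
$\eta_{TT'J}=|\nabla(r_T-r_{T'})|$. By Lemma \ref{lem:edge} and \eqref{eq:g2},
\[
 \omega:=\sum_{T,J}\mu_Tp_{TJ}|\nabla(r_T-r_J)|^2
 \lesssim t\hat E(r)+\sum_{J\in\J}\sum_Tg_{JT}|\nabla(r_T-r_J)|^2\lesssim t\,a(u,u).
\]
Next choose $\xi_{TJ}=|(r_T-r_J)(x_T)|$. Since
\[
 (r_T-r_J)(x_T)=(r_{T'}-r_J)(x_{T'})+(r_T-r_{T'})(x_T)
 +\nabla(r_{T'}-r_J)(x_T-x_{T'}),
\]
we may take $\eta_{TT'J}=|(r_T-r_{T'})(x_T)|+2|\nabla(r_{T'}-r_J)|$. Because
$\sum_Tc_{TT'}\le(d+1)t\mu_{T'}$, the right hand side of \eqref{eq:hardy} is
\[
 \lesssim t\hat E(r)+t\omega+\sum_{J\in\J}\sum_Tg_{JT}|(r_T-r_J)(x_T)|^2
 \lesssim t^2a(u,u).
\]
These two estimates prove \eqref{eq:p1}.

Finally, fix $J\in\J$ and let $\xi$ and $\eta$ vanish for all other end points. The
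choice $\xi_{TJ}=1$, $\eta_{TT'J}=0$ gives $\sum_T\mu_Tp_{TJ}\lesssim\sum_Tg_{JT}$.
The choice $\xi_{TJ}=|x_T-x_J|$, $\eta_{TT'J}=2$ gives
\[
 \sum_T\mu_Tp_{TJ}|x_T-x_J|^2\lesssim t\sum_T\mu_Tp_{TJ}+t\sum_Tg_{JT}.
\]
Together they prove \eqref{eq:p2}.
\end{proof}

\subsection{Successive merging}

To obtain nested aggregations we have to assign whole clusters of elements at once.
An error in the rotation of a cluster is weighted by its moment of inertia, so the
induction also controls these moments.

\begin{lemma}\label{lem:merge}
There is a constant $2\le\beta\lesssim1$ with the following property. For each
$t=\beta^\ell$, $\ell\ge0$, there is a partition of $\T$ into a possibly empty
ground class and nonempty clusters $C$, and these partitions are nested in the same
sense as aggregations. For $\ell\ge1$ there are $\lesssim n(t)$ clusters. Each
cluster has a position $x_C$, a rigid motion $r_C$ depending linearly on $u$, and
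weights $g_{CT}\ge0$, $T\in\T$, that vanish unless $|x_T-x_C|\le c_1\sqrt{dt}$.
They satisfy
\begin{gather}
 \sum_{T\in C}\mu_T|x_T-x_C|^2\le t\sum_Tg_{CT},\qquad
 \sum_Cg_{CT}\le\beta\mu_T,\label{eq:i1}\\
 \sum_T\mu_T\|r_T-r_{C(T)}\|_{T,t}^2+\sum_{C,T}g_{CT}\|r_T-r_C\|_{T,t}^2
 \le\beta t^2a(u,u)\quad\text{for all }u\in U_t.\label{eq:i2}
\end{gather}
Here $C(T)$ is the class of $T$, and the ground class has the rigid motion zero.
\end{lemma}
\begin{proof}
For $t=1$, take the clusters $C=\{T\}$ with $x_C=x_T$, $r_C=r_T$ and zero weights.
Suppose that the partition for $t/\beta$ is given. We construct the one for $t$
from Lemmas \ref{lem:seeds} and \ref{lem:frac}, applied with this $t$. In this
proof, the constants in $\lesssim$ do not depend on $\beta$.

For an old cluster $C$, put $m_{CT}=g_{CT}/\beta+\mu_T$ if $T\in C$ and
$|x_T-x_C|^2\le t$, and $m_{CT}=g_{CT}/\beta$ otherwise. Let $m_C=\sum_Tm_{CT}$.
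The old inequalities \eqref{eq:i1} give
\begin{equation}\label{eq:m1}
 \sum_Cm_{CT}\le2\mu_T,\qquad
 \sum_{S\in C}\mu_S\Big(1+\frac{|x_S-x_C|^2}{t}\Big)\le2m_C .
\end{equation}
In particular $m_C>0$. We have $\|\cdot\|_{T,t}^2\le\beta\|\cdot\|_{T,t/\beta}^2$
and $U_t\subset U_{t/\beta}$. So for $u\in U_t$, the old inequality \eqref{eq:i2}
gives
\begin{equation}\label{eq:m2}
 \sum_T\mu_T\|r_T-r_{C(T)}\|_{T,t}^2+\sum_{C,T}g_{CT}\|r_T-r_C\|_{T,t}^2
 \le t^2a(u,u).
\end{equation}
If $m_{CT}>0$, then $|x_T-x_C|^2\lesssim t$. For such $T$, any rigid motion $r$ and
any point $x$, \eqref{eq:shift} and \eqref{eq:m1} therefore imply
\[
 \sum_{S\in C}\mu_S\|r\|_{S,t}^2\lesssim m_C\|r\|_{T,t}^2,\qquad
 \sum_{S\in C}\mu_S|x_S-x|^2\lesssim m_C\big(t+|x_T-x|^2\big).
\]
Send $C$ to $J\in\J_0$ with probability $p_{CJ}=\sum_Tm_{CT}p_{TJ}/m_C$. From
\eqref{eq:m1}, \eqref{eq:m2} and \eqref{eq:p1} we obtain, for $u\in U_t$,
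\begin{align}
 \sum_{C,J}p_{CJ}\sum_{S\in C}\mu_S\|r_C-r_J\|_{S,t}^2
 &\lesssim\sum_{C,T,J}m_{CT}p_{TJ}
 \big(\|r_C-r_T\|_{T,t}^2+\|r_T-r_J\|_{T,t}^2\big)\notag\\
 &\lesssim t^2a(u,u).\label{eq:r1}
\end{align}
From \eqref{eq:m1} and \eqref{eq:p2} we obtain, for each $J\in\J$,
\begin{equation}\label{eq:r2}
 \sum_Cp_{CJ}\sum_{S\in C}\mu_S|x_S-x_J|^2\lesssim t\sum_Tg_{JT}.
\end{equation}

To the outcome that $C$ is sent to $J$, associate a matrix with two diagonal
blocks. The first is the form $t^{-2}\sum_{S\in C}\mu_S\|r_C-r_J\|_{S,t}^2$ on
$U_t$. The second acts on $\R^{\J}$. It is zero for $J=0$, and otherwise its only
entry is
\[
 \frac{\sum_{S\in C}\mu_S|x_S-x_J|^2}{t\sum_Tg_{JT}}
 \qquad\text{in position }(J,J).
\]
By \eqref{eq:r1} and \eqref{eq:r2}, the means of these random matrices sum to
$\lesssim I$. Lemma \ref{lem:round} now assigns all but
$8(\dim U_t+|\J|)\lesssim n(t)$ old clusters to members of $\J_0$. The estimates
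\eqref{eq:r1} and \eqref{eq:r2} by $t^2a(u,u)$ and $t\sum_Tg_{JT}$ remain true when
$p_{CJ}$ is replaced by the indicator of this assignment. Let $C_5$ be the
resulting constant in \eqref{eq:r2}.

The clusters assigned to $0$ join the ground class. Those assigned to $J\in\J$, if
there are any, merge into one cluster with position $x_J$, motion $r_J$ and weights
$C_5g_{JT}$. An unassigned cluster keeps $x_C$ and $r_C$ and receives the weights
$g_{CT}/\beta$. There are $\lesssim n(t)$ new clusters, and the first inequality in
\eqref{eq:i1} holds for each of them. By \eqref{eq:g1}, the new weights at $T$ sum
to at most $(C_5+1)\mu_T$. By \eqref{eq:m2}, the rounded form of \eqref{eq:r1} and
\eqref{eq:g2}, the new left hand side of \eqref{eq:i2} is at most $C_6t^2a(u,u)$.
Neither $C_5$ nor $C_6$ depends on $\beta$ or $\ell$. The choice
$\beta=\max\{2,C_5+1,C_6\}$ closes the induction.
\end{proof}

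\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $t_\ell=\beta^\ell$ with $\ell\ge1$. Group the free vertices $v$ according to
the class of $T_v$ in Lemma \ref{lem:merge}, with the ground class giving
$\mathcal D$. This defines nested aggregations with $\lesssim n(t_\ell)$
agglomerates. For $u\in U_{t_\ell}$, \eqref{eq:D}, Lemma \ref{lem:edge} and
\eqref{eq:i2} give
\[
 \inf_w\|u-P_\ell w\|_D^2\lesssim\sum_{v\text{ free}}\mu_{T_v}|u(v)-r_{C(T_v)}(v)|^2
 \lesssim t_\ell^2\,a(u,u).
\]
On the span of the other eigenvectors we have $\|u\|_D^2\le t_\ell^2a(u,u)$. The
two spaces are $a$-orthogonal, so $K(P_\ell)\lesssim t_\ell^2$.

It remains to estimate $n(t_\ell)$. Let $1/t_\ell\le\zeta\le\zeta_0$. In an active
window, the eigenvalues $\le\zeta$ contribute at least $e^{-2}$ to
$\tr e^{-2t_\ell L_Q}$, and the others contribute
$\lesssim t_\ell^{d/2}e^{-2t_\ell\zeta}$. Divide the windows into $3^d$ groups
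according to $x_Q/R$ modulo $3$. Windows of one group are disjoint and are not
joined by an edge. The direct sum of their $L_Q$ is therefore a compression of $L$,
and its $j$-th eigenvalue is at least $\nu_j$. With Lemma \ref{lem:spec} we
conclude that
\begin{align}
 \sum_{Q\text{ active}}\tr e^{-2t_\ell L_Q}
 &\lesssim\big(1+t_\ell^{d/2}e^{-2t_\ell\zeta}\big)
 \sum_{\nu_j\le\zeta}e^{-2t_\ell\nu_j}\notag\\
 &\lesssim\big(1+t_\ell^{d/2}e^{-2t_\ell\zeta}\big)
 \Big(n_H+\sum_{\sigma_j\le C_0\zeta}e^{-2t_\ell\sigma_j/C_0}\Big).\label{eq:count}
\end{align}

For (i), take $\zeta=\zeta_0$ and the first $\ell\ge1$ with
$t_\ell\ge t\max\{C_0,1/\zeta_0\}$. Then $t_\ell\lesssim t$, the first factor in
\eqref{eq:count} is $\lesssim1$, and the second is at most $n_H+\Theta(t)$. Also
$\dim U_{t_\ell}\le e\,\Theta(t)$.

For (ii), take $\zeta=\min\{\zeta_0,\sigma_{m+1}/(2C_0)\}$. By \eqref{eq:D},
$1/\zeta\sim K_m$. Take the first $\ell\ge1$ with
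$t_\ell\ge\zeta^{-1}\log(e/\zeta)$. Then $t_\ell\lesssim K_m\log(2+K_m)$ and
$e^{-2t_\ell\zeta}\le\zeta^2$. Since $d\le3$, the first factor in \eqref{eq:count}
is $\lesssim1$. The second is at most $n_H+m$. Finally,
$t_\ell^{-2}\le\zeta<\sigma_{m+1}$ gives $\dim U_{t_\ell}\le m$.
\end{proof}

\begin{remark}\label{rem:truss}
Let $\rho_q$ be the largest value of $1/K(P)$ over aggregations with at most $q$
agglomerates. If there are no hinges and $\sigma_{m+1}>0$, we have shown that
\[
 \frac{\sigma_{m+1}^2}{\log^2(2+1/\sigma_{m+1})}\lesssim\rho_{Cm}
 \qquad\text{and}\qquad\rho_q\le\sigma_{kq+1}
\]
for an integer $C\lesssim1$ and all $q$ for which the last eigenvalue exists. The
same holds for a stiffly connected truss \cite{DS,KPSZ} along the edges of $\T$, with
constants that also depend on the ratio of the largest to the smallest bar
stiffness. Indeed, the elongations of the edges of a simplex determine its strain,
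so the truss matrix is spectrally equivalent to $A$ with constant $\mu$ (see also
\cite{Kr}). Stiff connectivity excludes hinges.
\end{remark}

\section{Sparse Prolongations}\label{sec:low}

One might hope to remove the square by choosing better entries in a prolongation
with capped rows, such as the auxiliary smoothed prolongation of \cite{KS}. We show
that this is impossible. The example is a linkage whose parts move according to
many different linear forms in a few parameters. That linkages can encode linear
relations is also the idea behind the hardness results of \cite{KZ}.

\begin{theorem}\label{thm:lower}
Let $d\in\{2,3\}$, let $s,q\ge1$ be integers, and put $m=2s+2$. There are constants
$c,C>0$, depending on $s$ and $q$, and instances of Problem \ref{prob} with
$h\to0$ that have the following properties. The mesh is the standard (Kuhn)
triangulation of a union of grid cells of side $h$, we have $\lambda=0$, and there
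are no hinges for $\gamma=1/5$. With $t=Ch^{-2}$,
\[
 K_m\le t,\qquad\Theta(t)\le m+1,\qquad\text{and}\qquad K(P)\ge c\,t^2
\]
for every real matrix $P$ with at most $q$ columns and at most $s$ nonzero entries
per row. For $d=2$, the same meshes with $\mu=1$ satisfy
$K_m\le Ch^{-2}\log(1/h)$ and $K(P)\ge ch^{-4}$ for all such $P$.
\end{theorem}
\begin{proof}
In this proof, constants may depend on $s$ and $q$, but not on $h$.

\emph{The domain.} Put $M=s+1$, $N=sq^s+1$ and $a_l=l/(M+1)$ for $1\le l\le M$. Let
$1/h$ be a large multiple of $6(M+1)$. With the unit vectors $e_1,e_2$, define the
boxes
\[
 B_{ji}=je_1+ie_2+[0,1-h]^d,\qquad0\le j<N,\quad0\le i\le2M .
\]
They are separated by slits of width $h$. For $d=2$, the set $\mathcal Z$ of pivots
consists, for $1\le l\le M$, of the points
\[
 (j+a_l,\,2l-1),\quad(j+a_l,\,2l)\quad(0\le j<N),\qquad
 (j,\,2l+\tfrac12)\quad(1\le j<N).
\]
For $d=3$, each of these is replaced by two points, with third coordinates
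$\frac13$ and $\frac23$. For a pivot $z$, the cell $z+[-h,0]^d$ bridges a slit and
shares a full face with each of two boxes. We call it a neck. The domain is made up
of all boxes and necks, and $\Gamma_D$ is its boundary in $\{x_2=0\}$.

On a box cell with center $x$, put $\mu=(h+\dist(x,\mathcal Z))^{-3/2}$. On the
necks, put $\mu=h^{2-d}$. Every vertex lies in exactly one box. The elements of that
box around the vertex are connected through facets, and $\mu$ varies among them by
a factor of at most $(1+\sqrt3)^{3/2}<5$. Neck elements at the vertex are connected
to them through facets, and they are softer when $h$ is small. So there are no
hinges, and the same is true for $\mu=1$. In both cases $\mu\gtrsim1$, and the
rescaled form of \eqref{eq:D} gives
\begin{equation}\label{eq:Dh}
 \|u\|_D^2\sim h^{-2}\sum_B\int_B\mu|u|^2\,dx\gtrsim h^{d-2}\sum_v|u(v)|^2,
\end{equation}
where $B$ runs over the boxes.

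\emph{The linkage.} Let $\mathcal M$ be the space of families $(r_B)$ of rigid
motions such that $r_B=0$ in row $i=0$, and $r_B(z)=r_{B'}(z)$ whenever the pivot
$z$ joins $B$ and $B'$. This space does not depend on $h$. For $d=3$, the motions
of two joined boxes differ by a rotation about an axis parallel to the third
coordinate. All motions are then planar, so it suffices to describe $\mathcal M$
for $d=2$.

The vertical component of a planar rigid motion depends only on $x_1$. The pivots
within row $2l$ say that these components form a continuous, piecewise linear
function $f_l$ on $[0,N]$, and that the horizontal components have a common value
at height $2l+\frac12$. A box in row $2l-1$ has two pivots on one vertical line. A
compatible motion of this box exists, and is then unique, exactly if
$f_l(j+a_l)=f_{l-1}(j+a_l)$, where $f_0=0$. These equations mean that
\begin{equation}\label{eq:mech}
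 (f_l-f_{l-1})(j+\xi)=c_l(-b_l)^j\Big(1-\frac{\xi}{a_l}\Big)
 \quad\text{for }0\le\xi\le1,\qquad b_l=\frac1{a_l}-1,
\end{equation}
with a free parameter $c_l$. Counting also the $M$ horizontal values, we get
$\dim\mathcal M=2M=m$.

\emph{The bound for $K_m$.} Given $u$, let $r_B$ be its $L^2(B)$-projection onto
the rigid motions. Korn's inequality on a cube gives
$\|u-r_B\|_{H^1(B)}^2\lesssim a(u,u)$. We claim that
\begin{equation}\label{eq:point}
 |u(v)-r_B(v)|^2\lesssim a(u,u)\qquad\text{for every vertex $v\in B$ of a neck.}
\end{equation}
Choose nested cubes containing $v$, starting with a grid cell of $B$ and ending
with $B$. Their sides double, except that the last ratio may be smaller. On such a
cube of side $\delta$ we have $\mu\gtrsim\delta^{-3/2}$. By the scaled Korn
inequality, the mean square of $u$ minus its rigid projection on this cube is
\[
 \lesssim\delta^{2-d+3/2}a(u,u)\le\delta^{1/2}a(u,u).
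\]
So the projections on consecutive cubes differ at $v$ by
$\lesssim\delta^{1/4}a(u,u)^{1/2}$. By an inverse inequality, the same bound holds
for the difference between $u$ and its projection on the first cell. Summing the
geometric series proves \eqref{eq:point}.

On a neck, $\mu h^{d-2}=1$. Korn's inequality and scaling show that $u$ differs
there from some rigid motion $r$ by $\lesssim a(u,u)^{1/2}$. By \eqref{eq:point},
$r-r_B$ obeys the same bound on the face shared with $B$. Being rigid, it obeys it
on the whole neck. The same applies to the other box $B'$, so
$|r_B(z)-r_{B'}(z)|^2\lesssim a(u,u)$. In row $0$, the trace inequality on the
clamped face gives $\|r_B\|_{0,1}^2\lesssim a(u,u)$.

Thus $(r_B)$ satisfies the finitely many equations defining $\mathcal M$ up to an
error $\lesssim a(u,u)^{1/2}$. Impose the $m$ linear conditions that $(r_B)$ is
orthogonal to $\mathcal M$ for the norm $(\sum_B\|r_B\|_{0,1}^2)^{1/2}$. Since the
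equations do not depend on $h$, it follows that
\begin{equation}\label{eq:H1}
 \sum_B\|u\|_{H^1(B)}^2\lesssim a(u,u).
\end{equation}
On the boxes, $\mu\le\sum_{z\in\mathcal Z}|x-z|^{-3/2}$. We use H\"older's
inequality, with exponent $5/4$ on $\mu$ if $d=2$ and $3/2$ if $d=3$, and the
embedding of $H^1$ into $L^{10}$ or $L^6$, respectively. On any cube $S$ of side
$\delta$ in a box, this gives
\begin{equation}\label{eq:sob}
 \int_S\mu|u|^2\,dx\lesssim\delta^{1/2}
 \big(\|\nabla u\|_{L^2(S)}^2+\delta^{-2}\|u\|_{L^2(S)}^2\big).
\end{equation}
Taking $S=B$ and using \eqref{eq:Dh} and \eqref{eq:H1}, we get
$\sigma_{m+1}\gtrsim h^2$.

For $d=2$ and $\mu=1$, the discrete Sobolev inequality
$\|w\|_{L^\infty(B)}^2\lesssim\log(1/h)\|w\|_{H^1(B)}^2$ for piecewise linear $w$
\cite{BS} gives \eqref{eq:point} with an additional factor $\log(1/h)$. The rest of
the argument is unchanged, and it yields $K_m\lesssim h^{-2}\log(1/h)$.

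\emph{The bound for $\Theta$.} We return to the variable coefficient. For an
integer $i\ge1$, divide every box into $i^d$ equal cubes, and require $u$ to be
$L^2$-orthogonal to the rigid motions on each of them. These are $\lesssim i^d$
conditions. By the scaled Korn inequality, \eqref{eq:sob} and \eqref{eq:Dh}, they
imply $\|u\|_D^2\lesssim h^{-2}i^{-1/2}a(u,u)$. Together with
$\sigma_{m+1}\gtrsim h^2$, this shows $\sigma_j\gtrsim h^2j^{1/(2d)}$ for all
$j>m$. Hence $K_m\le Ch^{-2}$ and $\Theta(Ch^{-2})\le m+1$ if $C$ is large enough.

\emph{The bound for $K(P)$.} This part applies to both choices of $\mu$. For
$1\le l\le M$, take the member of $\mathcal M$ with $c_l=1$ and all other
parameters zero. Let $u^l$ be the finite element function that agrees with it on
the boxes. The two motions meeting at a neck differ by $O(h)$ on that neck. So the
strain is $O(1)$ on the necks and zero elsewhere, and
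\begin{equation}\label{eq:small}
 a(u^l,u^l)\lesssim h^{2-d}h^d=h^2 .
\end{equation}
At a vertex of the top row with $x_1=j+\xi$, \eqref{eq:mech} shows that the
vertical components of $u^1,\dots,u^M$ form the vector
\[
 y_j(\xi)=\Big((-b_l)^j\big(1-\xi/a_l\big)\Big)_{l=1}^M\in\R^M .
\]
Let $0\le\xi\le a_1/2$, so that all factors $1-\xi/a_l$ are positive. The $b_l$ are
positive and distinct, and a nontrivial linear combination of $M$ distinct real
exponentials has at most $M-1=s$ real zeros. A hyperplane through the origin thus
contains $y_j(\xi)$ for at most $s$ values of $j$. As $N>sq^s$, no union of $q^s$
such hyperplanes contains all of these vectors. The interval of $\xi$ and the set
of $q^s$-tuples of hyperplanes are compact. So there is an $\eta>0$ such that, for
every $\xi$ and every such union, some $y_j(\xi)$ has distance at least $\eta$ from
the union.

Now let $P$ be as in the theorem, padded with zero columns to have $q$ of them. Let
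$Pw^l$ be the best approximation of $u^l$ in the $D$-norm, and put
$W=(w^1,\dots,w^M)\in\R^{q\times M}$. Every row of $PW$ is a combination of at most
$s=M-1$ rows of $W$. Hence all rows of $PW$ lie in a union of $q^s$ hyperplanes.

Consider a grid point of $[0,1-h]^d$ with first coordinate at most $a_1/2$. There
are $\gtrsim h^{-d}$ of them. At one of its $N$ translates in the top row, the
vertical row of $(u^1,\dots,u^M)-PW$ has length at least $\eta$. By \eqref{eq:Dh}
and \eqref{eq:small},
\[
 h^{-2}\lesssim\sum_{l=1}^M\|u^l-Pw^l\|_D^2
 \le K(P)\sum_{l=1}^Ma(u^l,u^l)\lesssim K(P)\,h^2 .
\]
Thus $K(P)\gtrsim h^{-4}$.
\end{proof}

\begin{remark}
Tentative prolongations are covered by $s=d$, and $q$ is arbitrary. So the bound
$t^2$ in Theorem \ref{thm:upper}(i) cannot be replaced by $o(t^2)$, and the
exponent in (ii) cannot be lowered. This remains true if the number of agglomerates
may be any increasing function of $\Theta(t)$ or of $m$.
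\end{remark}

\section{Conclusions}

For compressible elasticity with lowest order elements on quasi-uniform meshes,
rigid body modes suffice to come within a square of the optimal two-grid constant,
up to logarithms, on every domain and for every shear modulus. The price is a
constant factor in the coarse dimension and a bounded number of additional
agglomerates per hinge. A single hierarchy achieves this at all coarse dimensions,
and no class of prolongations with a bounded number of entries per row has a better
worst-case exponent.

These results concern approximation constants. The agglomerates we construct need
not be connected, and we do not claim that they pass the local test of \cite{KS}.
We also do not bound the cost of finding them or the convergence rate of a
multilevel cycle. We have not determined whether a logarithmic factor is needed in
Theorem \ref{thm:upper}(ii), or whether the square is attained with constant
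coefficients in three dimensions.

\end{document}
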